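# Nearly Tight Query Bounds for Subset Node Embedding on Sparse Latent Vector Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subset embedding asks for vector representations of $s$ chosen nodes in a graph with $n\gg s$ nodes. Current methods, e.g., Tree-SVD, explore the graph around each chosen node and factorize the resulting proximity matrix. The amount of exploration is set by trial, with no theory of how much is needed.

We determine this amount for sparse random graphs generated by bounded latent vectors of fixed dimension, in which all nodes have the same constant expected degree $d>1$. These include degree-balanced stochastic block models with any fixed number of communities. Let $\lambda\in(0,1)$ be the second absolute eigenvalue of the model. Fix $c>0$ and a subset of size $2\le s\le n^{1-c}$, chosen independently of the graph. If $d\lambda^4>1$, the number of adjacency-list queries needed is, up to polylogarithmic factors,

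$$s\,(n/s)^{\gamma},\qquad \gamma=\frac{\ln d}{2\ln(d\lambda^2)}.$$

Below this budget, every adaptive algorithm learns $o(1)$ bits about the class of an average subset node. Above it, one sparse SVD learns $\Omega(1)$ bits per node, in time nearly linear in the budget. For two symmetric communities and $s\to\infty$, a local refinement comes arbitrarily close to the best accuracy attainable on the whole graph. If $d\lambda^4\le1$, no budget of the form $n^{1-c}$ suffices.

## 1 INTRODUCTION

A node embedding assigns a short vector to each node of a graph $G$, so that tasks such as node classification can be solved from the vectors. Often only a subset $S$ of $s$ nodes out of $n$ is of interest. DynPPE [13] and Tree-SVD [4] address this *subset embedding* problem. Both run Forward-Push [3] from every node of $S$, at cost $O(1/r_{max})$ per node, and then compress the resulting rows. The attraction is that the work is spent on $S$ alone.

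This leaves a basic question open: *how much of the graph must be read before the vectors say anything about the nodes of $S$?* The theorems in [4] compare a factorization with the proximity matrix, but do not address whether that matrix is informative. The threshold $r_{max}$ is lowered until accuracy stops improving, and it ends between $10^{-5}$ and $10^{-8}$ on graphs with a few million nodes. Related problems in sublinear algorithms cost $n^{1/2+\Theta(\varepsilon)}$ queries at noise level $\varepsilon$, with different constants in the upper and lower exponents (Table 1).

**Table 1: Query bounds for related problems. The graph classes differ between rows.**

| Problem | Upper bound | Lower bound |
|---|---|---|
| Noisy parities on random regular graphs [9] | $n^{1/2+O(\varepsilon)}$ | $n^{1/2+\Omega(\varepsilon)}$ |
| Classifying $s$ nodes of a clusterable graph [11] | $\sqrt{sn}\cdot n^{O(\varepsilon)}$ | none given |
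| Testing a latent vector graph, $d\lambda^4>1$ (this paper) | $\tilde O(n^\gamma)$ | $\tilde\Omega(n^\gamma)$ |
| Embedding $2\le s\le n^{1-c}$ of its nodes (this paper) | $\tilde O(s(n/s)^\gamma)$ | $\tilde\Omega(s(n/s)^\gamma)$ |

We answer the question for the sparse latent vector graphs of Definition 2.1. For example, if $d=16$ and $\lambda^2=1/2$, the cost is $\tilde\Theta(s^{1/3}n^{2/3})$. The answer has three notable features.

First, the cost per node falls polynomially as the subset grows, because the nodes of $S$ serve as reference points for one another. Second, polynomial savings over reading the whole graph require $d\lambda^4>1$. This is strictly stronger than the Kesten–Stigum condition $d\lambda^2>1$, under which two communities can be found from the whole graph [17, 20]. Third, the exponent depends on the model only through $d$ and $\lambda$. With five or more communities, exhaustive search on the whole graph can beat the Kesten–Stigum condition [5]. With at most $n^{1-c}$ queries, unlimited computation saves at most polylogarithmic factors over an SVD.

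The main difficulty is adaptivity. Since $\gamma>1/2$, an algorithm sees polynomially many cycles and may steer its search by them. It may even learn about a smaller set of nodes first and build on that knowledge. Our key idea is to bound the likelihood ratio of any adaptive search by a sum of positive terms over subgraphs of what it has seen. We then bound this sum combinatorially. Our contributions are as follows, all for $2\le s\le n^{1-c}$.

- We present Frontier-SVD, which computes an informative embedding in $\tilde O(s(n/s)^\gamma)$ time when $d\lambda^4>1$ (Theorem 3.1).
- For two symmetric communities and $s\to\infty$, we show that the same budget gives nearly the optimal whole-graph accuracy (Theorem 3.2).
- We prove a lower bound for all adaptive algorithms that matches up to polylogarithmic factors. It also excludes $n^{1-c}$ queries when $d\lambda^4\le1$ (Theorem 3.3).

## 2 PRELIMINARIES

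### 2.1 Background

**Problem definition.** Graphs are static and undirected. We write $d$ for the degree and $k$ for the dimension.

*Definition 2.1 (Latent vector graph).* Fix $d>1$ and a distribution $\pi$ on $\mathbb R^k$ with bounded support, mean zero and identity covariance. Fix a diagonal matrix $\Lambda$ with $\lambda:=\|\Lambda\|\in(0,1)$ such that $K(a,b):=a^\top\Lambda b\ge-1$ on the support of $\pi$. Each of the $n$ nodes draws a hidden vector $\sigma_u\sim\pi$ independently. Given these vectors, each pair $\{u,v\}$ is independently an edge with probability $\frac dn(1+K(\sigma_u,\sigma_v))$.

Consider a block model with proportions $\pi_a$ and edge probabilities $B_{ab}/n$, where $\sum_b\pi_bB_{ab}=d$ for all $a$. Diagonalizing $B/d-1$ in $L^2(\pi)$ puts it in this form, and $\lambda$ is the second absolute eigenvalue of $(\pi_bB_{ab}/d)$. We identify communities with identical rows of $B$. Two symmetric communities correspond to $k=1$ and $\sigma_u=\pm1$.

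*Definition 2.2 (Subset embedding with $Q$ queries).* The set $S$ is fixed before the graph is drawn. An algorithm knows $S$ and the model, and makes at most $Q$ adaptive queries. Each query returns the adjacency list of any chosen node. The output is a function of the transcript $\mathcal T$, which includes the algorithm's random bits.

A *labeling* is a fixed measurable map $\chi$ from latent vectors to finitely many classes. We write $\chi_S=(\chi(\sigma_u))_{u\in S}$ and measure success by mutual information with $\chi_S$.

**Notation.** We set

$$\gamma=\frac{\ln d}{2\ln(d\lambda^2)}\ \text{ if } d\lambda^4>1,\qquad \gamma=1\ \text{ otherwise}.$$

Let $\ell=\ln n$, $p=d/n$, $\kappa=\sup|K|$ and $\bar p=(1+\kappa)p$. Let $\mathbb P$ denote the model and $\mathbb P_0$ the Erdős–Rényi law with edge probability $p$. Constants may depend on the model and on $c$, and $n$ is large. A tilde hides powers of $\ell$.

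**The limit tree.** In the limit tree, the root has vector $\sigma\sim\pi$. A node with vector $a$ has Poisson($d$) children, whose vectors are independent with law $(1+K(a,b))\pi(db)$. Balls of fixed radius around finitely many fixed nodes of $G$ converge in total variation to those of independent limit trees [7].

If $d\lambda^2>1$, the sum of the vectors at depth $j$, divided by $(d\lambda)^j$, converges in $L^1$ along even $j$ to a vector $\xi$ (as in [16]; see also the proof of Lemma 4.2). We have $\mathbb E[\xi\mid\sigma]=P\sigma$, where $P$ projects onto the coordinates with $|\Lambda_{ii}|=\lambda$.

### 2.2 Main Competitors

**Tree-SVD and DynPPE.** Tree-SVD [4] follows STRAP [24] in factorizing a log-transformed personalized PageRank matrix. DynPPE [13] hashes each row separately. Both make $O(s/r_{max})$ queries, so our lower bound applies to them. We do not claim that PageRank proximities attain it.

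**Clustering testers and oracles.** Chiplunkar et al. [9] test clusterability through the spectrum of a Gram matrix of random walks. By Fourier analysis they prove an $n^{1/2+\Omega(\varepsilon)}$ lower bound, beyond the $\sqrt n$ bound of [12]. Yoshida [25] proved a related bound earlier. These are the closest lower bounds that we know. Gluch et al. [11] give oracles whose preprocessing and query times multiply to $n^{1+O(\varepsilon)}$, and balancing the two gives the entry in Table 1. These algorithms handle worst-case clusterable graphs, which ours does not.

**Sphere comparison.** Abbe and Sandon [2] compare two nodes by counting edges between spheres around them. A fourth-power condition appears among their sufficient conditions. Frontier-SVD combines their statistic with the spectral step of [4, 9]. The new points in our upper bound are the radius, the resulting cost and the accuracy.

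## 3 OUR SOLUTION: FRONTIER-SVD

We grow disjoint trees of depth $r$ from the nodes of $S$ and count the edges between their frontiers. A frontier has about $d^r$ nodes, whose latent vectors sum to order $(d\lambda)^r$. The centered count matrix therefore has a low-rank signal of norm about $s(d\lambda)^{2r}/n$ and noise of norm about $d^r\sqrt{s/n}$. The signal dominates once $(d\lambda^2)^r>\sqrt{n/s}$, that is, once $d^r>(n/s)^\gamma$.

Section 3.1 makes this precise, and Section 3.2 shows that no other search does much better. Section 4 contains the proofs.

### 3.1 Embedding Above the Threshold

**Algorithm 1:** Frontier-SVD

**Input:** $S$, parameters $n,d,\lambda,k$, and a constant split depth $t$ (by default $0$).

1. Let $r$ be the least integer such that $r-t$ is even and $(d\lambda^2)^r\ge\ell^6\sqrt{n/s}$. Set $V_0=S$ and mark $S$ as seen.
2. For $j=0,\dots,r-1$, query all nodes of $V_j$. Let $V_{j+1}$ consist of the unseen nodes with exactly one neighbor in $V_j$. That neighbor is the node's parent. Mark all neighbors of $V_j$ as seen.
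3. Query all nodes of $V_r$. For $u\in V_t$, let $\partial u$ be its set of descendants in $V_r$.
4. For $u,v\in V_t$, let $H(u,v)$ count the adjacent ordered pairs in $\partial u\times\partial v$. Set
$$M_S(u,v)=\frac{H(u,v)-p\,|\partial u|\,|\partial v|}{p\,(d\lambda)^{2(r-t)}}.$$
5. Compute a symmetric approximation $\tilde M=U\Sigma U^\top$ of $M_S$, of rank at most $k$, by randomized subspace iteration. Return $U\sqrt{|\Sigma|}$ and the signs of $\Sigma$.

**Theorem 3.1.** *Suppose $d\lambda^4>1$ and $2\le s\le n^{1-c}$. With probability $1-o(1)$, Algorithm 1 makes $O(s(n/s)^\gamma\ell^{16})$ queries and takes $\tilde O(s(n/s)^\gamma)$ time. For $t=0$ and distinct $u,v\in S$,*

$$(\sigma_u,\sigma_v,\tilde M(u,v))\ \longrightarrow\ (\sigma,\sigma',\xi^\top\Lambda\xi')$$

*in distribution, where $(\sigma,\xi)$ and $(\sigma',\xi')$ come from independent limit trees. Moreover, $I(\chi_S;\tilde M)=\Omega(s)$ for a labeling $\chi$ that depends only on the model. In a block model, $\chi$ can be the community.*

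The limiting score has conditional mean $\sigma^\top P\Lambda\sigma'$, the leading part of the hidden affinity.

For two symmetric communities, let $\alpha_*$ be the limit, as $j\to\infty$, of the best probability of guessing the root of the limit tree from the tree and its labels at depth $j$. This is the optimal accuracy for labeling the whole graph after reading all of it [19, 26].

**Theorem 3.2.** *Consider two symmetric communities with $d\lambda^4>1$, and let $s\to\infty$ with $s\le n^{1-c}$. For every $\eta>0$ there is a constant $t$ with the following property. Algorithm 1, followed by belief propagation on the depth-$t$ trees, correctly labels an expected fraction at least $\alpha_*-\eta-o(1)$ of $S$, up to swapping the two names. The cost bounds of Theorem 3.1 still hold.*

### 3.2 Impossibility Below the Threshold

**Theorem 3.3.** *For every model in Definition 2.1 and every $c>0$, there is a constant $C_0$ such that the following holds. Let $1\le s\le n^{1-c}$ and*

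$$Q\le\min\{\,n^{1-c},\ s(n/s)^\gamma\ell^{-C_0}\,\}.$$

*Then $I(\chi_S;\mathcal T)=o(s)$ for every labeling $\chi$, uniformly over all algorithms with $Q$ queries.*

**Corollary 3.4.**

*(a) In the setting of Theorem 3.3, reveal the classes of a fixed training set $S'\subseteq S$ after the queries. Then $\sum_{u\in S\setminus S'}I(\chi(\sigma_u);\mathcal T,\chi_{S'})=o(s)$.*

*(b) Let $Q_1=\min\{n^{1-c},n^\gamma\ell^{-C_0}\}$. Suppose each node's vector is computed separately with at most $Q_1/2$ queries, possibly with shared random bits. Then the vectors of two fixed nodes carry $o(1)$ information about their pair of classes.*

*(c) With $Q_1$ queries, the advantage in distinguishing $\mathbb P$ from $\mathbb P_0$ is $o(1)$. If $d\lambda^4>1$, then $\tilde O(n^\gamma)$ queries distinguish them with any fixed positive error probability.*

Part (a) covers the training protocol of [4]. Part (b) separates row-by-row hashing from joint factorization. When $d\lambda^4>1$, the former needs $\tilde\Omega(n^\gamma)$ queries per node for informative pairwise scores, whereas the latter needs $\tilde O((n/s)^\gamma)$.

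**The exploration forest.** Fix the random bits, and assume that no query is repeated. We break a query to $v$ into successive *tests*, one for each untested pair containing $v$. A node is *discovered* once it lies in $S$, is queried, or belongs to a positive test. Tests have three kinds of outcome.

- A positive test from the queried node $v$ to an undiscovered node $u$ is a *forest edge*, with parent $v$.
- Any other positive test is a *collision*.
- A negative test is a *blank*.

Collisions and blanks are called *links*. The forest edges form a rooted forest on all $n$ nodes. The nodes of $S$ are roots, and undiscovered nodes are isolated roots.

A set $E$ of tested pairs is *admissible* if every node of degree one in $E$ lies in $S$. Define

$$w(e)=\begin{cases}\vartheta:=\lambda^2/(1-3/\ell)&\text{for a forest edge,}\\ \ell^{30}&\text{for a collision,}\\ \ell^{30}/n&\text{for a blank,}\end{cases}\qquad \mathcal Z=\sum_{E\text{ admissible}}w(E).$$

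The weight of a set is always the product of the weights of its elements.

Let $X_e=1$ for a positive test and $X_e=-p/(1-p)$ for a blank. For $e=\{u,v\}$, write $K_e=K(\sigma_u,\sigma_v)$. Given the latent vectors, the likelihood ratio of the transcript against $\mathbb P_0$ is

$$L=\prod_{e\text{ tested}}(1+X_eK_e).$$

Let $L_S$ be the result of integrating out all vectors outside $S$. Norms of these functions are taken in $L^2(\pi^{\otimes n})$.

**Lemma 3.5.** *For every adaptive algorithm, $\mathbb E_0\big[\|L_S\|^2/\mathcal Z\big]\le1+o(1)$.*

**Lemma 3.6.** *Under the assumptions of Theorem 3.3, $\mathcal Z\le e^{o(s)}$ with $\mathbb P$-probability $1-o(1)$.*

In Lemma 3.5, adaptivity costs a polylogarithmic factor per link but only $1+O(1/\ell)$ per forest edge. This preserves the exponent.

## 4 THEORETICAL ANALYSIS

We start with two lemmas on growing trees, and then prove the upper and lower bounds in turn.

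**Lemma 4.1.** *Under $\mathbb P$ or $\mathbb P_0$, with probability $1-O(n^{-10})$, every ball of radius $i$ has at most $\ell^4d^i$ nodes, for all $i\ge0$.*

*Proof.* Run breadth-first search from a node, revealing latent vectors as nodes are reached. Suppose the current layer has $m_i$ nodes and the ball has $b\le n/\ell^2$ nodes. Since $\pi$ has mean zero, each unseen node joins the next layer independently with probability at most $pm_i/(1-pb)$. By the Chernoff bound, except with probability $n^{-12}$,

$$\sqrt{m_{i+1}}\le\sqrt{d(1+O(\ell^{-2}))\,m_i}+O(\sqrt\ell).$$

By induction, the ball has $O(\ell d^i)$ nodes as long as $\ell^4d^i<n$. For larger $i$ the claim is trivial. A union bound completes the proof. ∎

For a node $x$ at depth $t$ in Algorithm 1, let $n_x(j)$ be its number of descendants in $V_j$. Let $y_x(j)$ be the sum of their latent vectors, and put $\bar y_x(j)=y_x(j)/(d\lambda)^{j-t}$.

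**Lemma 4.2.** *Under the assumptions of Theorem 3.1, fix $t$ and finitely many roots in $S$. Mark each of their depth-$t$ descendants $x$ with $\bar y_x(r)$. These marked trees converge jointly in distribution to independent limit trees cut at depth $t$, where $x$ is marked with the limit $\xi_x$ of its own subtree. The trees and latent vectors can be coupled to agree with probability $1-o(1)$.*

*Proof.* Put $N=s\ell^4d^r$. Since $d^r=O(\ell^{12}(n/s)^\gamma)$ and $\gamma<1$, we have $N/n=n^{-\Omega(1)}$. By Lemma 4.1, at most $N$ nodes are seen in Step 2, and each tree has at most $N/s$ nodes. Failure of these bounds contributes $O(n^{-8})$ to the expectations below.

Let $\mathcal F_j$ record the search up to the construction of $V_j$, together with the vectors of $V_0\cup\dots\cup V_j$. Let $N_j$ be the number of these vectors and $Y_j$ their sum. Put $p_z(a)=p(1+K(\sigma_z,a))$ and

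$$h_j(a)=\prod_{z\in V_0\cup\dots\cup V_j}(1-p_z(a))=\exp\big(-pN_j-pY_j^\top\Lambda a+O(1/n)\big),$$

with $h_{-1}=1$. Given $\mathcal F_j$, the unseen nodes are independent. Each becomes a child of $z\in V_j$, with vector in $da$, with probability

$$\frac{h_j(a)\,p_z(a)\,\pi(da)}{(1-p_z(a))\int h_{j-1}\,d\pi}=\beta_j\Big(1+O\Big(\frac{|Y_j|+1}{n}\Big)\Big)p_z(a)\,\pi(da).$$

Here $\beta_j=1+O(N/n)$ depends on neither $a$ nor $z$. Since $\int a\,p_z(a)\,\pi(da)=p\Lambda\sigma_z$, we get

$$\mathbb E[y_x(j+1)\mid\mathcal F_j]=d\Lambda y_x(j)+O\Big(\frac Nn|y_x(j)|+\frac{n_x(j)}n(|Y_j|+1)\Big).\tag{1}$$

The conditional variance is $O(n_x(j))$.

Write $e_x(j)=\bar y_x(j+1)-(\Lambda/\lambda)\bar y_x(j)$. First take a root $u\in S$, normalized with depth $0$, and let $a_j=\max_{i\le j}\mathbb E|\bar y_u(i)|$. Counting paths gives $\mathbb En_u(j)\le d^j$. Symmetry among the roots gives $\mathbb E|Y_j|=O(s(d\lambda)^ja_j)$. Thus (1) yields

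$$\mathbb E|e_u(j)|=O\big((d\lambda^2)^{-j/2}+(a_j+1)N/n\big).$$

Since $\|\Lambda/\lambda\|=1$ and $r=O(\ell)$, the sequence $a_j$ is bounded. Hence $\mathbb E|Y_j|=O(s(d\lambda)^j)$.

Now repeat the estimate, summing over the depth-$t$ descendants $x$ of $u$ and using $\sum_x\sqrt{n_x(j)}\le\sqrt{n_u(t)n_u(j)}$. It shows that $\mathbb E\sum_x|\bar y_x(j)|$ is bounded, and that

$$\mathbb E\sum_x\big|\bar y_x(r)-(\Lambda/\lambda)^{r-j}\bar y_x(j)\big|=O\big((d\lambda^2)^{-j/2}\big)+o(1).\tag{2}$$

On the limit tree, (1) has no error term, and (2) holds without $o(1)$. Even powers of $\Lambda/\lambda$ tend to $P$, so this also gives the existence and conditional mean of $\xi$.

For fixed $j$, with probability $1-o(1)$, the radius-$2j$ ball of each chosen root is a tree containing no other node of $S$. The algorithm then grows its full radius-$j$ ball. Couple these balls to limit trees and let $n\to\infty$. Finally let $j\to\infty$ in (2), with $j-t$ even. ∎

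**Proof of Theorem 3.1.** By Lemma 4.1, the number of queries is at most $s\ell^4d^r$. The matrix $M_S$ is sparse plus rank one, so multiplying it by a vector takes $\tilde O(sd^r)$ time.

Subspace iteration with $O(\log n)$ rounds finds a rank-$k$ projection whose expected spectral error is at most a constant times the $(k+1)$-st singular value [14]. Applying the projection on both sides gives a symmetric matrix and at most doubles the error. For matrices of constant size we use an exact decomposition. This proves the cost bounds.

Let $\bar Y$ have rows $\bar y_x(r)^\top$ for $x\in V_t$. Given $\mathcal F_r$, the edges inside $V_r$ are independent, and

$$\mathbb E[H(u,v)\mid\mathcal F_r]=p\big(|\partial u||\partial v|+y_u(r)^\top\Lambda y_v(r)\big)+O(p|\partial u|)\mathbf 1_{u=v}.$$

The centered matrix is a sum of independent symmetric matrices of norm at most $2$, one per pair of nodes in $V_r$. The sum of their variances has norm

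$$\nu\le2\bar p\,|V_r|\max_u|\partial u|=O(\ell^8sd^{2r}/n).$$

The matrix Bernstein inequality [23] bounds the norm of this sum by $O(\sqrt{\nu\ell}+\ell)$ with probability $1-o(1)$. Since $sd^{2r}\ge n$, this gives

$$\|M_S-\bar Y\Lambda\bar Y^\top\|=O\big(\ell^5\sqrt{sn}\,(d\lambda^2)^{-r}\big)=O(s/\ell).\tag{3}$$

Both $\tilde M$ and $\bar Y\Lambda\bar Y^\top$ have rank at most $k$. Therefore

$$\|\tilde M-\bar Y\Lambda\bar Y^\top\|_F/s\to0\quad\text{in probability}.\tag{4}$$

Take $t=0$. All off-diagonal entries of this difference have the same law, so each tends to zero in probability. Lemma 4.2 gives the stated limit.

The conditional mean $\sigma^\top P\Lambda\sigma'$ has variance $\|P\Lambda\|_F^2>0$. If the classes of $\chi$ have small enough diameter, the limiting score is therefore not independent of $(\chi(\sigma),\chi(\sigma'))$. Lower semicontinuity of mutual information gives $I(\chi(\sigma_u),\chi(\sigma_v);\tilde M)=\Omega(1)$. Information about independent variables is superadditive, so summing over $\lfloor s/2\rfloor$ disjoint pairs proves the last claim. ∎

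**Proof of Theorem 3.2.** Here $\Lambda$ is a scalar and $\bar Y$ is a vector. Write $\tilde M/\Lambda=\hat y\hat y^\top$ if this matrix is positive semidefinite, and set $\hat y=0$ otherwise. For any vectors $a,b$,

$$\min_\pm\|a\pm b\|^2\le\|a-b\|\,\|a+b\|\le2\|aa^\top-bb^\top\|.$$

By (4), the best global sign $\epsilon$ satisfies $\|\epsilon\hat y-\bar Y\|^2/s\to0$ in probability. By symmetry, the error on the descendants of a fixed root tends to zero in probability.

Since $\mathbb E[\sigma\xi]=1$, some odd Lipschitz function $\psi:\mathbb R\to[-1,1]$ has $\eta_0:=\mathbb E[\sigma\psi(\xi)]>0$. For each $x\in V_t$, draw a sign with mean $\psi(\hat y_x)$. By Lemma 4.2, after multiplication by $\epsilon$, these signs are asymptotically independent observations with means $\eta_0\sigma_x$, given the labeled depth-$t$ tree.

Belief propagation computes the Bayes rule for the root from such observations in linear time. With ties broken at random, this rule commutes with a global sign change.

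Yu and Polyanskiy [26, Theorem 4] prove that, on this tree, the law of the root's log-likelihood ratio has the same weak limit as $t\to\infty$ for every nontrivial symmetric leaf channel. This includes the noiseless channel. The accuracy of the rule thus tends to $\alpha_*$, and a large constant $t$ suffices. ∎

The lower bound uses the following self-normalized relative of the two-point hypercontractive inequality [8]. We set $0/0=0$.

**Lemma 4.3.** *Let $z,z'$ lie in a real Hilbert space, and let $a,a',\rho\ge0$ satisfy $\|z\|^2\le\rho a$ and $\|z'\|^2\le\rho a'$. If $\mathbb EX=0$, $|X|\le1$ and $q\ge1$, then*

$$\mathbb E\left(\frac{\|z+Xz'\|^2}{a+10q|X|a'}\right)^q\le\rho^q.$$

*Proof.* The cases $\rho=0$ and $a=0$ are immediate, so scale to $\rho=a=1$. Put $b=\sqrt{a'}$ and $\beta=\langle z,z'\rangle$, so that $|\beta|\le b$. The numerator is at most $1+2X\beta+|X|b^2$.

If $b\ge1/(4q)$, this is at most $1+9q|X|b^2$, and the ratio is at most $1$. Otherwise, the denominator is at least $\exp(5q|X|b^2)$. With $y=2qX\beta\in[-\frac12,\frac12]$, the $q$-th power of the ratio is then at most $e^{y-y^2}\le1+y$, which has mean $1$. ∎

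**Proof of Lemma 3.5.** After each test, write $L=\sum_AZ_A$ for the orthogonal Hoeffding decomposition over node sets $A$. Thus $Z_A$ depends only on the vectors in $A$ and has mean zero in each of them. Let $P_A$ be the corresponding projection.

Consider a test $e=\{u,v\}$, where $v$ is being queried. Write $B\sim A$ if $A\setminus e=B\setminus e$ and $e\subseteq A\cup B$. Each set is related to at most four sets. Since $K$ has mean zero in each argument, the components after the test are

$$Z_A'=Z_A+X_e\sum_{B\sim A}P_A(K_eZ_B).$$

Each summand has norm at most $\kappa\|Z_B\|$. Call $B$ *special* for $A$ if $u\in A$, $v\notin A$ and $B=(A\setminus\{u\})\cup\{v\}$. The special summand applies the integral operator $K$ in one coordinate, so its norm is at most $\lambda\|Z_B\|$.

*A positive comparison process.* Set $q=\ell^3$ and $\zeta=\ell^4$. Let $\omega_e=\vartheta$ for a forest edge and $\omega_e=\zeta^5|X_e|$ for a link. Start from $F_A=\mathbf 1_{A=\emptyset}$ and update

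$$F_A'=F_A+\omega_e\sum_{B\sim A}F_B.$$

With $U$ the current set of discovered nodes, define

$$W_A=\zeta^{|A\cap U|-3|A\setminus U|}F_A,\qquad \rho_A=\frac{\|Z_A\|^2}{W_A},\qquad \Psi=\sum_A\rho_A^q.$$

By induction, $W_A=0$ implies $Z_A=0$. Initially $\Psi=1$, and discovering a new root cannot increase $\Psi$.

Fix $A$ and a test, and put $\rho_*=\max_{B\sim A}\rho_B$. We claim that, conditionally on the past,

$$\mathbb E_0(\rho_A')^q\le\rho_A^q+2e^{-\ell^2}\rho_*^q.\tag{5}$$

Let $z'=\sum_{B\sim A}P_A(K_eZ_B)$ and $W_*=\sum_{B\sim A}W_B$. Then $\|z'\|^2\le4\kappa^2\rho_*W_*$.

*Case 1: $u$ is discovered, or $u\notin A$.* For both outcomes,

$$W_A'\ge W_A+\zeta|X_e|W_*.\tag{6}$$

For a link, this holds because the ratio of the prefactors of $A$ and $B$ is at least $\zeta^{-4}$. For a forest edge, the undiscovered node $u$ lies in $B\setminus A$, so the ratio is at least $\zeta^2$.

Apply Lemma 4.3 with $a=W_A$ and $a'=\zeta W_*/(10q)$. It bounds the expectation by $\max(\rho_A,\rho_*/2)^q$, which gives (5).

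*Case 2: $u$ is undiscovered and $u\in A$.* We use the Cauchy–Schwarz inequality in the form $\|\sum z_i\|^2/\sum a_i\le\sum\|z_i\|^2/a_i$.

If the test is positive, then $W_A'=\zeta^4W_A+\sum_{B\sim A}b_BW_B$. Here $b_B=\vartheta$ for a special set, and $b_B\ge\vartheta\zeta$ otherwise. Hence

$$\rho_A'\le\zeta^{-4}\rho_A+\Big(\frac{\lambda^2}{\vartheta}+\frac{4\kappa^2}{\vartheta\zeta}\Big)\rho_*\le\zeta^{-4}\rho_A+\Big(1-\frac2\ell\Big)\rho_*\le\max\Big\{\frac{\rho_A}2,\Big(1-\frac1\ell\Big)\rho_*\Big\}.$$

If the test is negative, (6) still holds. Thus $\rho_A'\le\rho_A+4\kappa^2|X_e|\rho_*/\zeta$, and

$$(\rho_A')^q\le\Big(1+\frac{8\kappa^2|X_e|}{\zeta}\Big)^q\max(\rho_A,\rho_*/2)^q\le(1+p/2)\max(\rho_A,\rho_*/2)^q.$$

Since $p2^{-q}+(1-p)(1+p/2)\le1$, averaging the two outcomes proves (5).

Summing (5) gives $\mathbb E_0\Psi'\le(1+8e^{-\ell^2})\Psi$. There are at most $n^2$ tests, so at the end $\mathbb E_0\Psi^{1/q}\le1+o(1)$. Also

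$$\|L_S\|^2=\sum_{A\subseteq S}\|Z_A\|^2\le\Psi^{1/q}\sum_{A\subseteq S}W_A.$$

*Expansion into subgraphs.* It remains to show that the last sum is at most $\mathcal Z$. Unroll the recursion for $F_A$. A term selects a set $E$ of tests and a sequence of related node sets, starting from $\emptyset$.

At a node of degree $j\ge1$ in $E$, membership in these sets gives a binary string $0,b_1,\dots,b_j$ with no two consecutive zeros. Outside $S$ we need $b_j=0$. This excludes $j=1$ and leaves at most $2^{j-2}$ strings. In particular, $E$ is admissible. Inside $S$, the strings and the prefactor together contribute at most $2^{j-2}\cdot2\zeta$.

Suppose $E$ has $m$ links. Then

$$\sum_{x\in V(E)}(\deg_Ex-2)=2(|E|-|V(E)|)\le2m.$$

Each node of $S\cap V(E)$ is the root of a different tree, and by admissibility that tree contains an endpoint of a link of $E$. Hence $|S\cap V(E)|\le2m$. The total contribution of $E$ is at most $(16\zeta^2)^m\prod_{e\in E}\omega_e\le w(E)$. ∎

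**Proof of Lemma 3.6.** We may assume $Q\ge s$. On the event of Lemma 4.1, the final discovered set $U$ has at most $N:=\lceil\ell^5Q\rceil$ nodes, and $N/n\le n^{-c/2}$. Given all latent vectors and the past, each test is positive with probability at most $\bar p$.

Set $\tau=\lceil\ell^6N/s\rceil$ and $i_0=\lceil\ell/\ln(1/\lambda)\rceil$. For $i\le i_0$, let $D_i(z)$ consist of the first $\tau$ nodes discovered at depth $i$ below $z$, or all of them if there are fewer. For $i>i_0$, let it contain all of them. Always $D_0(z)=\{z\}$. Membership is decided when a node is discovered and never changes. For fixed $i$, these sets are disjoint.

Call $z$ *heavy* if it has more than $\tau$ descendants at some depth $i\le i_0$ below it. There are at most $i_0N/\tau$ heavy nodes. Let $R$ consist of $S$, the heavy nodes and their children. Lemma 4.1 gives $|R\setminus S|=O(s/\ell)$.

*Step 1: collisions are sparse.* Let $G'$ be the graph of positive tests. There are constants $C_1,c_1>0$ such that the following hold with probability $1-o(1)$.

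- **(P1)** Every connected subgraph of $G'$ with $m$ edges has at most $C_1(1+m/\ell)$ collisions.
- **(P2)** $G'$ has no cycle shorter than $c_1\ell$. At most $sn^{-c/4}$ of its paths shorter than $c_1\ell$ join two nodes of $S$.
- **(P3)** For all $z$ and $i$, at most $2\bar pN|D_i(z)|+3\ell$ collisions touch $D_i(z)$.

Consider a connected subgraph with $v\le N$ nodes, $m\ge1$ edges and $j$ collisions. Its forest edges form $f=v-m+j\le j+1$ rooted components, counting single nodes. Describe the subgraph by an ordered forest shape, the discovery indices of the $f$ top nodes, the names of the other nodes, and the $j$ collision pairs. There are at most $4^vN^fn^{v-f}v^{2j}/j!$ descriptions, and each subgraph has at least $f!$ of them.

For a fixed description, each required test can be recognized before its outcome is seen. Indeed, a top node is discovered before any of its edges in the subgraph is tested. So the description is realized with probability at most $\bar p^m$. Using $v^i/i!\le e^v$, the expected number of such subgraphs is at most

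$$C^m(N/v)^f(v/n)^j\le C^mN(N/n)^j$$

for a constant $C$. Summing over $v$, $m$ and $j>C_1(1+m/\ell)$ proves (P1) for large $C_1$.

A cycle has $f=j\ge1$, so the bound improves to $C^m(N/n)^j$. The expected number of length-$m$ paths between nodes of $S$ is at most $s^2(n\bar p)^m/n$. Markov's inequality proves (P2) for small $c_1$.

For (P3), consider the tests between two already discovered nodes, at least one of them in $D_i(z)$. There are at most $N|D_i(z)|$ such tests. Along these tests, $\exp(\#\text{positive}-2\bar p\,\#\text{tests})$ is a supermartingale. Apply Markov's inequality and a union bound over the at most $n^2$ pairs $(z,i)$.

*Step 2: moving weight off the collisions.* For a constant $A$, define new weights

$$\hat w(e)=\begin{cases}\hat\vartheta:=\lambda^2\ell^{A/\ell}&\text{for a forest edge,}\\ \ell^{-3}&\text{for a collision,}\\ \ell^{A}/n&\text{for a blank.}\end{cases}$$

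For large $n$, we have $\hat\vartheta\le\lambda<1$.

Let an admissible $E$ have $e_F$ forest edges, $e_C$ collisions and $e_B$ blanks. Put $m(E)=e_C+e_B$. Consider the components formed by its positive tests. At most $2e_B$ of them touch a blank of $E$, and at most $(e_F+e_C)/(c_1\ell)$ have $c_1\ell$ or more edges. By (P2), every other component is a small tree with all leaves in $S$, and there are at most $sn^{-c/4}$ of these.

Summing (P1) over components and absorbing the term $O(e_C/\ell)$ gives

$$e_C=O(e_F/\ell+e_B+sn^{-c/4}).$$

Directly from the weights,

$$\frac{w(E)\,e^{|E|/\ell}\,\ell^{m(E)}}{\hat w(E)}\le\ell^{(1-A)e_F/\ell+35e_C+(32-A)e_B}.$$

We can therefore fix $A$ so large that, uniformly over admissible $E$,

$$w(E)\le e^{o(s)}\,\hat w(E)\,e^{-|E|/\ell}\,\ell^{-m(E)}.\tag{7}$$

*Step 3: a norm bound for paths.* Define a matrix $\boldsymbol B$ by $\boldsymbol B_{xz}=\hat\vartheta^i$ if $x\in D_i(z)$, and $0$ otherwise. Treating each depth separately gives

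$$\|\boldsymbol B\|\le b:=\sum_i\hat\vartheta^i\max_z\sqrt{|D_i(z)|}.$$

The terms with $i>i_0$ sum to $o(1)$. For $i\le i_0$, we have $\hat\vartheta^i\le\ell^{O(1)}\lambda^{2i}$ and $|D_i(z)|\le\min(\ell^4d^i,\tau)$.

If $d\lambda^4\le1$, then $b\le\ell^{O(1)}$. Otherwise, $\lambda^{4i}\min(d^i,\tau)$ is largest at $i=\log_d\tau$, where it equals $\tau^{1/\gamma-1}$. In both cases,

$$\frac{Nb^2}{n}\le\ell^{O(1)}\,\frac sn\Big(\frac Qs\Big)^{1/\gamma},$$

where the implied exponent does not depend on $C_0$. We now fix $C_0$ so that

$$\ell^{2A+4}Nb^2/n\le\ell^{-2}.\tag{8}$$

Let $\boldsymbol\Omega$ be the symmetric matrix of link weights $\hat w$. For each link $e=\{x,y\}$, split its weight as $\hat w(e)=\sqrt{\mu_e(x)\mu_e(y)}$. If both ends lie in $U$, take both masses equal to $\hat w(e)$. If $y\notin U$, take $\mu_e(y)=\ell^{-3}/N$ and $\mu_e(x)=\ell^3N\hat w(e)^2$.

Put $\mu(x)=\sum_{e\ni x}\mu_e(x)$. By (P3), for every $z$ and $i$,

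$$\mu(D_i(z))\le6\ell^{-2}+\ell^{2A+4}\frac Nn|D_i(z)|.$$

Write $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$. Summing over depths and using (8), we get

$$\|\boldsymbol Bf\|_\mu\le\|f\|\sum_i\hat\vartheta^i\max_z\sqrt{\mu(D_i(z))}=O(\|f\|/\ell).$$

Cauchy–Schwarz over oriented links gives $|f^\top\boldsymbol\Omega g|\le\|f\|_\mu\|g\|_\mu$. Hence

$$\boldsymbol\Gamma:=\boldsymbol B^\top\boldsymbol\Omega\boldsymbol B\quad\text{satisfies}\quad\|\boldsymbol\Gamma\|=O(\ell^{-2}).\tag{9}$$

The links of a path of tested pairs cut it into forest *segments*, which may be single nodes. The *apex* of a segment is its highest node. Call the path *tame* if, for every segment, both ends lie in $\bigcup_iD_i(z)$, where $z$ is its apex. This condition holds whenever $z$ is not heavy.

Summing over apexes shows that the tame paths from $x$ to $y$ with $j$ links have total weight at most $(\boldsymbol B\boldsymbol\Gamma^j\boldsymbol B^\top)_{xy}$. By (9),

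$$\sum_{\text{tame paths }J\text{ with both ends in }U}\hat w(J)\le2Nb^2.\tag{10}$$

*Step 4: cycles avoiding $R$ have total weight $o(1)$.* Suppose first that such a cycle contains a blank. Remove either a blank inside $U$, or a node outside $U$ together with its two blanks. A tame path with both ends in $U$ remains. By (8) and (10), these cycles have total weight at most $2Nb^2(\ell^A+\ell^{2A})/n=o(1)$.

In a cycle without blanks, the last edge found is a collision, and it closes a tame path of positive tests. Just before test number $i$, let $a_i$ be the total weight of such paths between its two nodes. This quantity is determined by the past.

Each pair is tested once, and tame paths stay tame. On the events above, (8) and (10) therefore give $\sum_i\bar pa_i\le\ell^{-2}$. Stop just before this sum would exceed $\ell^{-2}$. The stopped sum $\sum_ia_i\mathbf 1\{\text{test }i\text{ is positive}\}$ has expectation at most $\ell^{-2}$. By Markov's inequality, these cycles have total weight at most $1/\ell$ with probability $1-o(1)$.

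It follows that

$$\sum_{\mathcal C}\hat w(\mathcal C)\le e^{o(1)},\tag{11}$$

where $\mathcal C$ ranges over families of node-disjoint cycles avoiding $R$, including the empty family.

*Step 5: encoding admissible sets by ears.* Fix a transcript satisfying all the bounds above. Call a node set *closed* if it contains the lowest common ancestor of any two of its nodes in the same tree. Taking the closure at most doubles the size of a set.

For a family $\mathcal C$ as in (11), run the following procedure, starting from the set $E'$ of pairs in $\mathcal C$.

- Let $T$ be the closure of $R$ together with the ends of all segments of $\mathcal C$ and of the ears accepted so far. Let $Y=T\cup V(E')$.
- An *ear* is a nonempty path of tested pairs outside $E'$, with both ends in $Y$ and no interior node in $Y$. Its ends may coincide.
- Offer the first ear, in a fixed order, that has not yet been offered. If it is accepted, add it to $E'$ and update $T$ and $Y$. Stop when no new ear remains.

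For each admissible $E$, fix a maximal family $\mathcal C(E)$ of disjoint cycles of $E$ that avoid $R$. Start from this family and accept exactly the ears contained in $E$.

This run ends with $E'=E$. Otherwise, extend a remaining pair of $E$ in both directions until it reaches $Y$. Admissibility prevents a dead end, and maximality prevents a cycle outside $Y$. The result is an ear contained in $E$, which would have been accepted.

Now suppose instead that each offered ear $J$ is accepted at random, with probability $\hat w(J)/(1+\hat w(J))$. Different sets $E$ correspond to different complete runs, whose probabilities sum to at most one. Hence, for each $\mathcal C$,

$$\sum_{E:\ \mathcal C(E)=\mathcal C}\hat w(E)\prod_{J\text{ offered in the run for }E}(1+\hat w(J))^{-1}\le\hat w(\mathcal C).\tag{12}$$

It remains to bound the total weight of the ears offered in the run for $E$.

*Ears without links.* A *skeleton path* joins a node of $T$ to its nearest proper ancestor in $T$. Since $T$ is closed, skeleton paths are internally disjoint, and the forest edges of $E'$ form a union of them. It follows that $Y$ is closed too, and that every ear without links is an unused skeleton path. Accepting such an ear does not change $T$.

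The set $S$ has no skeleton paths. Adding one node to a closed set and closing it again creates at most four new ones. We add $O(|R\setminus S|+m(E))$ nodes in this way. So $O(|R\setminus S|+m(E))$ ears without links are offered, each of weight at most $1$.

*Ears with links.* These ears are tame. Indeed, an apex outside $Y$ is not heavy. A heavy apex is thus an end of the ear, and its segment is a single node because all its children lie in $Y$.

Let $y$ be an end of such an ear, and let $z$ be the apex of the segment at that end. Since $Y$ is closed and avoids the interior of the ear, $y$ is the unique highest node of $Y$ in the subtree of $z$. As $Y$ grows, this node can only move upward.

Let $\phi(z)$ be the sum of $\hat\vartheta^{\operatorname{dist}(z,y)}$ over the distinct nodes $y$ that occupy this position during the run, with distance measured in the forest. These nodes have distinct depths and lie in the final set $Y_E$. Therefore

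$$\|\phi\|^2\le(1-\hat\vartheta)^{-2}\sum_{y\in Y_E}\sum_{i\ge0}\hat\vartheta^{2i}=O(|Y_E|)=O(|R|+|E|).$$

By (9), the offered ears with links have total weight at most

$$\sum_{j\ge1}\phi^\top\boldsymbol\Gamma^j\phi=O\big((|R|+|E|)/\ell^2\big).$$

Combining the two kinds of ears gives

$$\prod_{J\text{ offered}}(1+\hat w(J))\le e^{o(s)}e^{|E|/\ell}\ell^{m(E)}.$$

Together with (7), (12) and (11), this yields $\mathcal Z\le e^{o(s)}\sum_{\mathcal C}\hat w(\mathcal C)\le e^{o(s)}$. ∎

**Proof of Theorem 3.3.** All estimates above are uniform over deterministic algorithms, so we may condition on the random bits. Let $\mathcal G$ be the event $\mathcal Z\le e^{o(s)}$ of Lemma 3.6. It depends only on the transcript, and $g:=\mathbb P(\mathcal G)=1-o(1)$. Lemma 3.5 gives

$$\mathbb E_0[\mathbf 1_{\mathcal G}\|L_S\|^2]\le e^{o(s)}.\tag{13}$$

Let $L_\chi$ be the conditional mean of $L$ given $\chi_S$, and let $L_\emptyset$ be its mean, both under the prior. Then $I(\chi_S;\mathcal T)=\mathbb E\ln(L_\chi/L_\emptyset)$.

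For any transcript, the divergence of the posterior of $\chi_S$ from its prior is $O(s)$. So the complement of $\mathcal G$ contributes $o(s)$. On $\mathcal G$, Jensen's inequality and $\|L_\chi\|\le\|L_S\|$ give

$$\mathbb E[\mathbf 1_{\mathcal G}\ln L_\chi]\le g\ln\frac{\mathbb E_0[\mathbf 1_{\mathcal G}\|L_\chi\|^2]}{g}\le o(s),\qquad \mathbb E\Big[\mathbf 1_{\mathcal G}\ln\frac1{L_\emptyset}\Big]\le g\ln\frac1g=o(1).$$

Adding the three contributions proves the theorem. ∎

**Proof of Corollary 3.4.** The classes are independent, so the sum in (a) is at most $I(\chi_{S\setminus S'};\mathcal T\mid\chi_{S'})\le I(\chi_S;\mathcal T)$. Part (b) is Theorem 3.3 with $s=2$.

For (c), take $s=1$ in (13). The variable $L_\emptyset\mathbf 1_{\mathcal G}$ has $\mathbb P_0$-mean $1-o(1)$ and second moment at most $1+o(1)$. The two transcript laws are therefore at total variation distance $o(1)$.

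Conversely, run Algorithm 1 with a large constant $s$, and test whether some off-diagonal entry of $M_S$ exceeds $\ell^{-1/2}$ in absolute value. Under $\mathbb P_0$, the proof of (3) gives $\|M_S\|=O(s/\ell)$ with probability $1-o(1)$. Under $\mathbb P$, disjoint pairs give independent limits $\xi^\top\Lambda\xi'$, each nonzero with positive probability. The error can thus be made as small as desired. ∎

## 5 OTHER RELATED WORK

**Community detection from the whole graph.** The threshold $d\lambda^2=1$ for two communities was established in [17, 18, 20]. Second moments of likelihood ratios are a standard tool for the negative direction [5, 18]. Information-percolation bounds [1, 10, 21] compare inference with percolation at parameter $\lambda^2$, on an observation graph that is fixed in advance. Lemma 3.5 is a comparison in the same spirit for observations chosen adaptively.

**Clustering with limited access.** Recent work improves the time [15] and memory [22] of spectral clustering oracles. Basu et al. [6] study exact recovery of all labels from limited and noisy queries. Our concern is partial recovery on a prescribed subset at constant degree.

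## 6 CONCLUSION

On sparse latent vector graphs with equal expected degrees and $d\lambda^4>1$, an informative embedding of $2\le s\le n^{1-c}$ nodes costs $\tilde\Theta(s(n/s)^\gamma)$ queries. Local exploration followed by one SVD attains this bound. When $d\lambda^4\le1$, no polynomial saving over reading the graph is possible.

The results are asymptotic, and we have not optimized the logarithmic factors. Unequal expected degrees, and the best accuracy above the threshold for more than two communities, remain open.

## REFERENCES

[1] Emmanuel Abbe and Enric Boix-Adserà. 2020. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30, 3.

[2] Emmanuel Abbe and Colin Sandon. 2015. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In *FOCS*.

[3] Reid Andersen, Fan Chung, and Kevin Lang. 2006. Local graph partitioning using PageRank vectors. In *FOCS*.

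[4] Anonymous. 2022. Efficient Tree-SVD for Subset Node Embedding over Large Dynamic Graphs: Technical Report.

[5] Jess Banks, Cristopher Moore, Joe Neeman, and Praneeth Netrapalli. 2016. Information-theoretic thresholds for community detection in sparse networks. In *COLT*.

[6] Sabyasachi Basu, Manuj Mukherjee, Lutz Oettershagen, and Suhas Thejaswi. 2026. Query-limited community recovery in stochastic block models. arXiv:2606.02055.

[7] Béla Bollobás, Svante Janson, and Oliver Riordan. 2007. The phase transition in inhomogeneous random graphs. *Random Struct. Algorithms* 31, 1.

[8] Aline Bonami. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 2.

[9] Ashish Chiplunkar, Michael Kapralov, Sanjeev Khanna, Aida Mousavifar, and Yuval Peres. 2018. Testing graph clusterability: Algorithms and lower bounds. In *FOCS*.

[10] William Evans, Claire Kenyon, Yuval Peres, and Leonard Schulman. 2000. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2.

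[11] Grzegorz Gluch, Michael Kapralov, Silvio Lattanzi, Aida Mousavifar, and Christian Sohler. 2021. Spectral clustering oracles in sublinear time. In *SODA*.

[12] Oded Goldreich and Dana Ron. 2002. Property testing in bounded degree graphs. *Algorithmica* 32, 2.

[13] Xingzhi Guo, Baojian Zhou, and Steven Skiena. 2021. Subset node representation learning over large dynamic graphs. In *SIGKDD*.

[14] Nathan Halko, Per-Gunnar Martinsson, and Joel Tropp. 2011. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53, 2.

[15] Michael Kapralov, Ekaterina Kochetkova, and Weronika Wrzos-Kaminska. 2026. Spectral clustering in birthday paradox time. arXiv:2601.05883.

[16] Harry Kesten and Bernt Stigum. 1966. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 6.

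[17] Laurent Massoulié. 2014. Community detection thresholds and the weak Ramanujan property. In *STOC*.

[18] Elchanan Mossel, Joe Neeman, and Allan Sly. 2015. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields* 162.

[19] Elchanan Mossel, Joe Neeman, and Allan Sly. 2016. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* 26, 4.

[20] Elchanan Mossel, Joe Neeman, and Allan Sly. 2018. A proof of the block model threshold conjecture. *Combinatorica* 38, 3.

[21] Yury Polyanskiy and Yihong Wu. 2020. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2, 1.

[22] Ranran Shen, Xiaoyi Zhu, Pan Peng, and Zengfeng Huang. 2026. Sublinear spectral clustering oracle with little memory. arXiv:2604.14981.

[23] Joel Tropp. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 4.

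[24] Yuan Yin and Zhewei Wei. 2019. Scalable graph embeddings via sparse transpose proximities. In *SIGKDD*.

[25] Yuichi Yoshida. 2011. Lower bounds on query complexity for testing bounded-degree CSPs. In *CCC*.

[26] Qian Yu and Yury Polyanskiy. 2022. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. arXiv:2211.15242.
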